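# SHARP POPULATION LOSS RATES FOR FLOW MATCHING: A SHORT PROOF BY AVERAGING AND TRAPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem determines how much sampling error a flow matching loss $\eta$ permits when the learned field and its Jacobian grow at most linearly. In dimension $d$, the worst case Wasserstein error has order $\sqrt\eta\,[1+\log(1/\eta)]^{(d+4)/4}$. We give a short, self-contained proof of both the upper bound and the matching lower bound. The upper bound follows from Tonelli's theorem and Grönwall's inequality, with no covering argument. The lower bound uses a single building block, a moving ball that attracts the paths inside it, and one construction treats every admissible population field. The proof also shows that the rate is sharp as soon as the learned growth constant exceeds the population constant.

## 1 INTRODUCTION

A flow matching sampler draws a Gaussian point and moves it along a learned velocity field $v$ (Lipman et al., 2023):

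$$\dot X_t=v(t,X_t),\qquad X_0\sim\gamma:=\mathcal N(0,I_d).$$

Training controls the mean squared difference $\eta$ between $v$ and a population field $u$, measured on the marginals of the population flow. If $v$ is uniformly Lipschitz in space, the terminal Wasserstein error is $O(\sqrt\eta)$ (Albergo & Vanden-Eijnden, 2023; Benton et al., 2024).

The paper *Beyond Uniform Lipschitzness* (Anonymous, 2026) allows the Jacobian of $v$ to grow linearly with the state. Its main result, Theorem 3, identifies the sharp rate $\sqrt\eta\,[1+\log(1/\eta)]^{(d+4)/4}$. The argument in its Appendix H.2 is the only earlier proof we know, and we call it the original proof.

For the upper bound, the original proof stops each path at an exit time and charges its displacement to the loss in a ball. It then selects disjoint balls to add these charges. Our first question is: *Can the upper bound be reduced to an inequality at one fixed time?* We show that it can. A maximal function of the velocity error controls every path through Grönwall's inequality, and one exchange of integrals bounds that maximal function.

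For the lower bound, the original proof gathers mass by alternating translations and contractions. It then accelerates the mass through several speed regimes. A general population field requires a second version of the construction, with terms that cancel $u$. Our second question is: *Can one mechanism do all of these jobs?* Attraction toward the center of a moving ball is enough. The ball carries its contents whenever its center and radius obey one differential inequality. Over a short fixed time, the population flow cannot undo this attraction.

**Contributions.** Theorem 1 is the theorem of Anonymous (2026), with its unspecified large growth constant replaced by any $K>L$. Section 3 gives the steps of the upper bound, and Section 4 gives those of the lower bound. Corollary 1 recovers the rates for weighted losses. The complete proofs in Appendices B–D use only calculus and basic facts about ODE flows. Appendix A discusses earlier work and lists the ideas we keep from the original proof.

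## 2 THE SHARP RATE FROM POPULATION LOSS

Write $\langle x\rangle=1+|x|$, let $\|\cdot\|$ be the operator norm, and let $\varphi$ be the density of $\gamma$. A field on $[0,1]\times\mathbb R^d$ is *regular* if it and its spatial derivative are jointly continuous. Fix $K,L\ge0$ and a regular population field $u$ with

$$|u(t,0)|+\|D_xu(t,x)\|\le L\qquad\text{for all }t,x. \tag{1}$$

Let $\mathcal V_K$ be the class of regular fields $v$ with

$$|v(t,x)|+\|D_xv(t,x)\|\le K\langle x\rangle\qquad\text{for all }t,x. \tag{2}$$

Since $|u(t,x)|\le|u(t,0)|+L|x|$, we have $u\in\mathcal V_L$.

Let $\Phi_t$ and $X_t$ be the flows of $u$ and $v$. Put $\mu_t=(\Phi_t)_\#\gamma$, $\mu=\mu_1$, and $\widehat\mu_v=(X_1)_\#\gamma$. The population loss is

$$\eta(v)=\int_0^1\!\!\int|v(t,x)-u(t,x)|^2\,\mu_t(dx)\,dt.$$

Positive constants $c,C$ depend only on $d,K,L$, while $c_d,C_d$ depend only on $d$. Their values may change between lines.

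**Theorem 1 (Sharp rate).** *Assume Equation 1.*

*(a) If $v\in\mathcal V_K$ has loss $0<\eta\le1$, then*

$$W_2(\widehat\mu_v,\mu)\le C\sqrt\eta\,[1+\log(1/\eta)]^{(d+4)/4}.$$

*If its loss is zero, then $\widehat\mu_v=\mu$.*

*(b) If $K>L$, there is $\varepsilon_0=\varepsilon_0(d,K,L)>0$ such that, for every $0<\varepsilon\le\varepsilon_0$, some $v\in\mathcal V_K$ satisfies $\eta(v)\le\varepsilon$ and*

$$W_2(\widehat\mu_v,\mu)\ge c\sqrt\varepsilon\,[1+\log(1/\varepsilon)]^{(d+4)/4}.$$

The original statement gives (b) for $K\ge K_*(d,L)$, so we may take $K_*=L+1$. The condition $K>L$ cannot be relaxed to $K\ge L$ in general, as the case $K=L=0$ shows. The version on a horizon $T\le1$ follows by applying the theorem to $Tu(Tt,x)$ and $Tv(Tt,x)$.

### 2.1 Population Coordinates

Both bounds are proved after undoing the population flow. Define the *residual* $q$, the pulled back path $Y$, and the matrix $G$ by

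$$q(t,y)=(v-u)(t,\Phi_t(y)),\qquad Y_t(z)=\Phi_t^{-1}(X_t(z)),\qquad G_t(y)=[D\Phi_t(y)]^{-1}.$$

Set $A=e^L$ and $\nu=(Y_1)_\#\gamma$.

**Lemma 1 (Change of coordinates).** *The maps $\Phi_t$ and $\Phi_t^{-1}$ are $A$-Lipschitz, and*

$$\langle\Phi_t^{\pm1}(y)\rangle\le A\langle y\rangle,\qquad\|G_t(y)-I\|\le e^{Lt}-1. \tag{3}$$

*Moreover,*

$$\dot Y_t=G_t(Y_t)\,q(t,Y_t),\qquad Y_0(z)=z,\qquad\eta=\int_0^1\!\!\int|q|^2\,d\gamma\,dt, \tag{4}$$

$$A^{-1}W_2(\nu,\gamma)\le W_2(\widehat\mu_v,\mu)\le A\,\|Y_1-\mathrm{id}\|_{L^2(\gamma)}. \tag{5}$$

Appendix B.1 gives the proof. The matrix $G$ is only continuous in space, and we never take its spatial derivative.

## 3 UPPER BOUND FROM A SPATIAL INEQUALITY

Suppose a path has moved from $z$ to $y$. If the residual at $y$ is at most $|y-z|$, Grönwall's inequality absorbs it. We therefore only need to control residuals that exceed the distance already traveled. We also cap this distance at $1/\langle y\rangle$, the scale on which the Gaussian density changes by a bounded factor.

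**Definition 1 (Reach and maximal function).** *For continuous $f:\mathbb R^d\to\mathbb R^d$, set*

$$r(y)=\min\{|f(y)|,\,1/\langle y\rangle\},\qquad f^*(z)=\sup\{|f(y)|:\ |y-z|<r(y)\},$$

*with $\sup\emptyset=0$. We call $r(y)$ the reach of $f$ at $y$.*

**Lemma 2 (Maximal inequality).** *If $f$ is $C^1$ and $\|Df(y)\|\le\Lambda\langle y\rangle$ with $\Lambda\ge1$, then*

$$\int\frac{f^*(z)^2}{\langle z\rangle^{d}}\,\gamma(dz)\le C_d\Lambda^d\int|f|^2\,d\gamma.$$

The proof in Appendix B.2 spreads the value $|f(x)|^2$ uniformly over the ball of radius $3r(x)$ around $x$. This radius depends only on $x$, so Tonelli's theorem can replace a covering argument.

**Proposition 1 (Displacement from loss).** *Every $v\in\mathcal V_K$ satisfies*

$$|Y_1(z)-z|\le C\langle z\rangle\quad\text{for all }z,\qquad\int\frac{|Y_1(z)-z|^2}{\langle z\rangle^{d+4}}\,\gamma(dz)\le C\eta. \tag{6}$$

The power $d$ comes from Lemma 2. The power $4$ is the squared ratio of the largest displacement scale $\langle z\rangle$ to the cap $1/\langle z\rangle$. Cutting off the Gaussian tail then gives Theorem 1(a). Appendix B.3 proves both steps.

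## 4 LOWER BOUND FROM MOVING TRAPS

We now prescribe $q$ and recover $v$ from it. Fix $\tau=\tau(L)\in(0,1]$ with $e^{L\tau}\le3/2$. Equation 3 gives

$$e\cdot G_t(y)e\ge\tfrac12\qquad\text{for }t\le\tau\text{ and }|e|=1. \tag{7}$$

This is the only property of $G$ that the construction uses. Fix a rate $\lambda>0$ and a cutoff $\chi\in C_c^\infty(B(0,2))$ equal to one on the closed unit ball.

**Definition 2 (Trap).** *A trap is a closed ball whose center $p(t)$ and radius $\rho(t)\in(0,1]$ are $C^1$ on a compact time interval and satisfy*

$$|\dot p|-\dot\rho\le\lambda\rho. \tag{8}$$

*Its field is*

$$4\lambda\,(p(t)-y)\,\chi\!\left(\frac{y-p(t)}{\rho(t)}\right),$$

*which is supported in the open doubled ball $B(p,2\rho)$. A residual is built from traps if time splits into finitely many stages, on each of which it is a finite sum of trap fields with disjoint doubled balls. We take it right continuous between stages.*

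**Lemma 3 (Traps carry their contents).** *Let $q$ be built from traps. Then $|q|+\|D_yq\|\le C_0\lambda$, where $C_0$ depends only on $d$. Each trap contributes at most $C_d\lambda^2\rho^{d+2}$ to $\int|q(t,y)|^2dy$. During a stage contained in $[0,\tau]$, a solution of Equation 4 that begins the stage in a trap stays in that trap.*

Translation, contraction, and acceleration are all instances of Equation 8. The remaining task is to choose the balls.

**Lemma 4 (Gathering a cube).** *Let $Q$ be a closed cube of side $h\le1$, let $n\ge1$ be an integer, and put $\theta=2^{-1/(d+1)}$. There are a time $t_1\le C_d\theta^{-n}/\lambda$, a closed set $S\subset Q$ of volume $c_dh^d$, and a residual on $[0,t_1)$ built from traps and supported in $Q$, such that*

$$\int_0^{t_1}\!\!\int|q|^2\,dy\,dt\le C_d\lambda h^{d+2}\theta^{n(d+1)}. \tag{9}$$

*If $t_1\le\tau$, then $Y_{t_1}(S)$ lies within distance $\theta^nh/4$ of the center of $Q$.*

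We apply this lemma to a cube of side $1/R$ at distance about $R$ from the origin, with $\lambda$ and $\theta^{-n}$ of order $R$. One further trap moves the gathered mass a distance of order $R$.

**Proposition 2 (Extremal fields).** *Let $K>L$. For every real $R\ge R_0(d,K,L)$, there is $v_R\in\mathcal V_K$ whose residual is supported in $\{|y|\le CR\}$ and which satisfies*

$$\eta(v_R)\le CR^{-2d-2}e^{-R^2/2},\qquad W_2^2(\widehat\mu_{v_R},\mu)\ge cR^{2-d}e^{-R^2/2}. \tag{10}$$

The two right sides have ratio of order $R^{d+4}$, which gives Theorem 1(b). Appendix C contains the proofs. Table 1 compares the full argument with the original one.

Table 1: What replaces each step of the original proof.

| Task | Original proof | This proof |
|---|---|---|
| Relate a path to the loss | Exit time and a set of times with large speed | Grönwall's inequality |
| Sum over initial states | Greedy selection of disjoint balls | Tonelli's theorem |
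| Gather mass | Separate translation and contraction stages | Linear interpolation of balls |
| Separate the supports | Estimates on center distances and radii | Convexity of a cube |
| Accelerate into the tail | Schedule with several regimes | One explicit scalar ODE |
| Treat a general $u$ | Second construction with cancellation terms | Equation 7 |

**State weights.** For $a\ge0$, let $\eta_a(v)$ be the population loss with the extra weight $\langle x\rangle^a$. The same estimates recover the rates in Corollary 15 of Anonymous (2026).

**Corollary 1 (Weighted loss).** *Theorem 1 holds with $\eta_a$ in place of $\eta$ and exponent $(d+4-a)_+/4$. The constants then also depend on $a$.*

## 5 CONCLUSION

The sharp population loss rate rests on two elementary facts. A residual with a controlled Jacobian stays large near any point where it is large, and averaging this fact gives the upper bound. A moving ball keeps its contents when attraction outpaces its boundary, and chaining such balls gives the lower bound. Together they cover every dimension, every admissible population field, and every small loss budget.

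## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been formally verified.

## REFERENCES

Michael S. Albergo and Eric Vanden-Eijnden. Building normalizing flows with stochastic interpolants. In *International Conference on Learning Representations*, 2023.

Anonymous. Beyond uniform Lipschitzness: Pathwise Jacobian stability for flow matching samplers. Under review for ICLR 2027, 2026.

Joe Benton, George Deligiannidis, and Arnaud Doucet. Error bounds for flow matching methods. *Transactions on Machine Learning Research*, 2024.

Elia Bruè, Maria Colombo, and Camillo De Lellis. Positive solutions of transport equations and classical nonuniqueness of characteristic curves. *arXiv:2003.00539*, 2020.

R. R. Burridge, A. A. Rizzi, and D. E. Koditschek. Sequential composition of dynamically dexterous robot behaviors. *The International Journal of Robotics Research*, 18(6):534–555, 1999.

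Rama Cont. Probability flow ODEs in score-based and reflected diffusion models. *arXiv:2610.03846*, 2026.

Gianluca Crippa and Camillo De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *Journal für die reine und angewandte Mathematik*, 616:15–46, 2008.

Valentin Gutev. Lipschitz extensions and approximations. *arXiv:2002.07205*, 2020.

Ernst Hairer, Syvert P. Nørsett, and Gerhard Wanner. *Solving Ordinary Differential Equations I: Nonstiff Problems*. Springer, second edition, 1993.

Robert L. Jerrard and Cy Maor. Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. *Annals of Global Analysis and Geometry*, 55(4):631–656, 2019.

Yaron Lipman, Ricky T. Q. Chen, Heli Ben-Hamu, Maximilian Nickel, and Matthew Le. Flow matching for generative modeling. In *International Conference on Learning Representations*, 2023.

Peter W. Michor and David Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. *Documenta Mathematica*, 10:217–245, 2005.

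Mitio Nagumo. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proceedings of the Physico-Mathematical Society of Japan*, 24:551–559, 1942.

Qinglan Xia. Optimal paths related to transport problems. *Communications in Contemporary Mathematics*, 5(2):251–279, 2003.

Yiwei Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. *arXiv:2607.08757*, 2026. Also circulated as "Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling."

## A PRIOR WORK ON LOSS BOUNDS AND MASS TRANSPORT

**Loss and sampling error.** Albergo & Vanden-Eijnden (2023) and Benton et al. (2024) obtain the square root rate from a global bound on the learned Jacobian. Cont (2026) discusses why score matching loss alone does not make a probability flow ODE stable. Zhou (2026) constructs tail perturbations with small loss whose explicit discretizations diverge in Wasserstein distance. Theorem 1 concerns exact flows in a fixed growth class.

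**Ideas kept from the original proof.** The theorem, its weighted version, and the relevant scales are due to Anonymous (2026). From their upper bound we keep the population coordinates, the cap at distance of order $1/\langle z\rangle$, the small ball on which a residual stays large, and the tail cutoff. From their lower bound we keep the plan of gathering a cube of side $1/R$ dyadically into a ball of radius of order $R^{-2}$ and then accelerating it outward. They also use linear attraction in their contraction stages. We reprove everything we use. Our changes are those in Table 1.

**Maximal functions.** Maximal functions control the separation of paths in Crippa & De Lellis (2008), and Bruè et al. (2020) develop estimates that treat the two compared points asymmetrically. Definition 1 is in this spirit. It is a truncated relative of the Pasch–Hausdorff envelope $\sup_y\{|f(y)|-|y-z|\}$; see Gutev (2020).

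**Invariant sets and gathering.** Lemma 3 is a strict form of the classical inward pointing criterion (Nagumo, 1942). Placing the end of one attracting region inside the start of the next is the funnel composition of Burridge et al. (1999). Routing mass through centers of dyadic cubes is standard in branched transport (Xia, 2003). Compressing mass to move it with little energy appears in Michor & Mumford (2005) and Jerrard & Maor (2019).

## B PROOFS FOR THE UPPER BOUND

### B.1 Change of Coordinates

*Proof of Lemma 1.* A regular field with linear growth has a flow of diffeomorphisms that is $C^1$ in $(t,y)$ and obeys the variational equation (Hairer et al., 1993, Section I.14). We have $\|D_xu\|\le L$ and $|u(t,x)|\le L\langle x\rangle$. Grönwall's inequality, forward and backward in time, gives the Lipschitz and growth bounds for $\Phi_t^{\pm1}$.

The variational equation gives $\partial_tG_t=-G_t\,D_xu(t,\Phi_t)$ with $G_0=I$. Hence $\|G_t\|\le e^{Lt}$ and $\|G_t-I\|\le\int_0^tLe^{Ls}ds=e^{Lt}-1$.

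Differentiating $X_t=\Phi_t(Y_t)$ gives the ODE in Equation 4, and the loss formula follows from $\mu_t=(\Phi_t)_\#\gamma$. Finally, $\widehat\mu_v=(\Phi_1)_\#\nu$ and $\mu=(\Phi_1)_\#\gamma$. Pushing couplings through $\Phi_1^{\pm1}$ proves Equation 5. □

The same proof applies when $v$ has finitely many jumps in time.

### B.2 The Maximal Inequality

*Proof of Lemma 2.* Fix $y,z$ with $|y-z|<r(y)$. Let $B$ be the ball centered at $y$ with radius $r(y)/(4\Lambda\langle y\rangle)$. On $B$ we have $\langle x\rangle\le2\langle y\rangle$, and $1/\langle\cdot\rangle$ is $1$-Lipschitz. Thus both $|f|$ and $r$ are $2\Lambda\langle y\rangle$-Lipschitz on $B$, and they differ there from their values at $y$ by at most $r(y)/2$. For $x\in B$, it follows that

$$|f(x)|\ge\tfrac12|f(y)|,\qquad\tfrac12r(y)\le r(x)\le2r(y),\qquad|x-z|\le\tfrac54r(y)<3r(x).$$

The integral of $|f|^2r^{-d}$ over $B$ is therefore at least $c_d|f(y)|^2(\Lambda\langle y\rangle)^{-d}$. Use $\langle y\rangle\le2\langle z\rangle$ and take the supremum over $y$ to get

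$$\frac{f^*(z)^2}{\langle z\rangle^d}\le C_d\Lambda^d\int_{\{x:\ |x-z|<3r(x)\}}\frac{|f(x)|^2}{r(x)^d}\,dx. \tag{11}$$

If $|x-z|<3r(x)$, then $|x|\,|x-z|\le3$. This gives $|z|^2\ge|x|^2-6$ and $\varphi(z)\le e^3\varphi(x)$. Consequently,

$$\gamma\big(B(x,3r(x))\big)\le C_d\,r(x)^d\varphi(x).$$

Integrate Equation 11 against $\gamma(dz)$ and exchange the integrals. The factors $r(x)^d$ cancel, which proves the lemma. □

### B.3 Displacement and Terminal Error

*Proof of Proposition 1.* Equations 2 and 3 give $\langle Y_1(z)\rangle\le Ae^K\langle z\rangle$, which proves the first bound. The chain rule gives $\|D_yq(t,y)\|\le A(KA+L)\langle y\rangle$, so Lemma 2 applies to each $q(t,\cdot)$ with a common $\Lambda$. Write $q^*(t,z)$ for its maximal function. It is lower semicontinuous in $(t,z)$, and hence measurable.

Fix $z$ and consider the Lipschitz function

$$\delta(t)=\min\Big\{|Y_t(z)-z|,\ \frac1{2\langle z\rangle}\Big\}.$$

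Where the cap is attained, $\dot\delta=0$ almost everywhere. At any other time, $\delta=|Y_t-z|<1/\langle Y_t\rangle$. Then either $|q(t,Y_t)|\le\delta$, or $z$ is within the reach at $Y_t$ and so $|q(t,Y_t)|\le q^*(t,z)$. Since $\|G_t\|\le A$, Equation 4 gives

$$\dot\delta\le A\,[\delta+q^*(t,z)]\quad\text{almost everywhere},\qquad\delta(0)=0.$$

Grönwall's inequality and Cauchy–Schwarz yield $\delta(1)^2\le C\int_0^1q^*(t,z)^2dt$. The first bound in Equation 6 implies $|Y_1(z)-z|\le C\langle z\rangle^2\delta(1)$, whether or not the cap is attained. Therefore

$$\frac{|Y_1(z)-z|^2}{\langle z\rangle^{d+4}}\le C\int_0^1\frac{q^*(t,z)^2}{\langle z\rangle^d}\,dt. \tag{12}$$

Integrate against $\gamma$ and apply Lemma 2 at each time. □

*Proof of Theorem 1(a).* Split the displacement integral at $|z|=R\ge0$. Equations 5 and 6 give

$$W_2^2(\widehat\mu_v,\mu)\le C(1+R)^{d+4}\eta+C\int_{|z|>R}\langle z\rangle^2\,d\gamma\le C(1+R)^{d+4}\eta+Ce^{-R^2/4}.$$

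The last step uses $\int\langle z\rangle^2e^{|z|^2/4}d\gamma<\infty$. Take $R=2\sqrt{\log(1/\eta)}$ if $0<\eta\le1$, and let $R\to\infty$ if $\eta=0$. □

## C PROOFS FOR THE LOWER BOUND

### C.1 One Trap

*Proof of Lemma 3.* A trap field equals $-4\lambda\rho F((y-p)/\rho)$ for the fixed function $F(x)=x\chi(x)$. The size and energy bounds follow by scaling, since $\rho\le1$ and simultaneous supports are disjoint.

Suppose $|Y_t-p|=\rho$ and put $e=(Y_t-p)/\rho$. Then $q(t,Y_t)=-4\lambda\rho e$. By Equations 7 and 8, the right derivative satisfies

$$\frac{d}{dt}\big(|Y_t-p|-\rho\big)=-4\lambda\rho\,e\cdot G_t(Y_t)e-e\cdot\dot p-\dot\rho\le-2\lambda\rho+\lambda\rho<0.$$

If the path were outside the trap at some time, this would fail at its last earlier time on the boundary. □

### C.2 Gathering by Linear Interpolation

*Proof of Lemma 4.* For $0\le j\le n$, put

$$h_j=2^{-j}h,\qquad\rho_j=\tfrac14\theta^{n-j}h_j,\qquad\tau_j=16d\,\theta^{j-n}/\lambda.$$

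For each dyadic subcube $P$ of $Q$ with side $h_j$, let $B_P$ be the concentric closed ball of radius $\rho_j$. Let $S$ be the union of these balls for $j=n$. Since $\rho_n=h_n/4$, its volume is $c_dh^d$.

We run stages $j=n,\dots,1$, where stage $j$ lasts time $\tau_j$ and has one trap in each cube $P$ of side $h_j$. The center of the parent cube $P'$ is a corner of $P$. Take the subcube of $P$ at this corner with side $\rho_j/\sqrt d$. It lies in $B_{P'}$, because its diameter is $\rho_j\le2\theta\rho_j=\rho_{j-1}$. Let $E_P$ be the closed ball concentric with this subcube, with radius $\rho_j/(4\sqrt d)$.

Move $B_P$ to $E_P$ by interpolating the center and the radius linearly in time. The center moves at most $\sqrt d\,h_j/2$, and the radius decreases by at most $h_j/4$. Hence

$$|\dot p|-\dot\rho\le\frac{\sqrt d\,h_j}{\tau_j}=\lambda\,\frac{\rho_j}{4\sqrt d}\le\lambda\rho,$$

so this moving ball is a trap. The doubles of $B_P$ and $E_P$ lie in $P$. By convexity, so does every intermediate doubled ball. Simultaneous traps therefore have disjoint open doubled balls.

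If the stages end by time $\tau$, Lemma 3 shows that stage $j$ carries $B_P$ into $E_P\subset B_{P'}$. Thus $S$ ends in $B_Q$, whose radius is $\theta^nh/4$.

The total time is the geometric sum $t_1=\sum_{j=1}^n\tau_j\le C_d\theta^{-n}/\lambda$. Stage $j$ has $2^{jd}$ traps, each of radius at most $\rho_j$. Since $\theta^{d+1}=1/2$, the total energy is at most

$$C_d\sum_{j=1}^n2^{jd}\tau_j\lambda^2\rho_j^{d+2}\le C_d\lambda h^{d+2}\sum_{j=1}^n4^{-j}2^{j-n}\le C_d\lambda h^{d+2}2^{-n}.$$

This is Equation 9. □

### C.3 Transport into the Gaussian Tail

*Proof of Proposition 2.* Set $\kappa=(K-L)/(C_0A^2)$ and $\lambda=\kappa R$. Let $M\ge1$ be a constant chosen below, and assume $R>M$.

**The construction.** Apply Lemma 4 to the axis parallel cube $Q$ with side $1/R$ and center $(R+M/R)e_1$. Let $n$ be the least integer with $\theta^n\le M/R$. Then $t_1\le C_d/(\kappa M)$. Fix $M=M(d,K,L)$ so large that

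$$t_1\le\tau/2,\qquad1/M\le\kappa\tau/8.$$

On $[t_1,\tau]$, use the single ball defined by

$$p=(R+\xi)e_1,\qquad\rho=\frac{\xi^2}{2(1+\xi^2)},\qquad\dot\xi=\lambda\rho,\qquad\xi(t_1)=\frac MR.$$

It is a trap because $|\dot p|=\lambda\rho$ and $\dot\rho\ge0$. Its initial radius is at least $M^2/(4R^2)\ge\theta^n/(4R)$, so it contains $Y_{t_1}(S)$. The ODE says that $\xi-1/\xi$ has constant derivative $\lambda/2$. Hence

$$\xi(\tau)\ge\frac{\lambda\tau}4-\frac RM\ge\frac{\kappa\tau R}8. \tag{13}$$

Set $q=0$ from time $\tau$ onward, and define

$$w(t,x)=q(t,\Phi_t^{-1}(x)),\qquad v=u+w.$$

**Growth.** The cube $Q$ lies in $\{y_1\ge R\}$. Since $2\rho\le\xi/2$, the last trap field is supported in $\{y_1\ge R+\xi/2\}$. Since $\dot\xi\le\lambda/2$, all supports also lie in $\{|y|\le CR\}$.

Equation 3 now gives $R\le A\langle x\rangle$ on the support of $w$. There, Lemma 3 yields

$$|w|+\|D_xw\|\le AC_0\kappa R\le(K-L)\langle x\rangle.$$

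Together with $u\in\mathcal V_L$, this proves Equation 2 for $v$.

**Loss.** On $Q$ we have $\varphi\le e^{-R^2/2}$. By Equation 9, gathering costs at most

$$C\lambda R^{-d-2}(M/R)^{d+1}e^{-R^2/2}\le CR^{-2d-2}e^{-R^2/2}.$$

On the support of the last trap field, $\varphi\le e^{-R^2/2}e^{-R\xi/2}$. Using $d\xi=\lambda\rho\,dt$ and $\rho\le\xi^2$, its cost is at most

$$Ce^{-R^2/2}\int_{t_1}^\tau\lambda^2\rho^{d+2}e^{-R\xi/2}\,dt\le C\lambda e^{-R^2/2}\int_0^\infty\xi^{2d+2}e^{-R\xi/2}\,d\xi\le CR^{-2d-2}e^{-R^2/2}.$$

**Terminal error.** On $Q$ we have $|y|\le R+(M+\sqrt d)/R$, so $|y|^2\le R^2+C$. Therefore $\gamma(S)\ge cR^{-d}e^{-R^2/2}$.

Let $\psi(y)=(y_1-R-1)_+$. Lemma 3 and Equation 13 give $\psi\ge\kappa\tau R/8-2$ on $Y_1(S)$. On the other hand,

$$\int\psi^2\,d\gamma=\frac1{\sqrt{2\pi}}\int_0^\infty s^2e^{-(R+1+s)^2/2}\,ds\le e^{-(R+1)^2/2}.$$

The function $\psi$ is $1$-Lipschitz. For large $R$, the triangle inequality in $L^2$ of any coupling thus gives

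$$W_2(\nu,\gamma)\ge\|\psi\|_{L^2(\nu)}-\|\psi\|_{L^2(\gamma)}\ge\big(cR^{1-d/2}-e^{-R/2}\big)e^{-R^2/4}.$$

For large $R$, the second term in parentheses is at most half the first. Equation 5 then gives the error bound in Equation 10.

**Continuity in time.** The field $w$ has finitely many jump times. Choose continuous $g_k:[0,1]\to[0,1]$ that vanish near these times, with $\int_0^1(1-g_k)\,dt\to0$. The fields $u+g_kw$ are regular and satisfy the same growth, support, and loss bounds.

For fixed $R$, these fields have a common spatial Lipschitz constant and $w$ is bounded. By Grönwall's inequality, their terminal maps converge uniformly to that of $u+w$. Thus $v_R=u+g_kw$ retains at least half of the Wasserstein error once $k$ is large. □

*Proof of Theorem 1(b).* The loss bound $CR^{-2d-2}e^{-R^2/2}$ in Equation 10 decreases continuously to zero. For every small $\varepsilon$, choose $R\ge R_0$ at which it equals $\varepsilon$. Then $\eta(v_R)\le\varepsilon$ and $W_2^2(\widehat\mu_{v_R},\mu)\ge c\varepsilon R^{d+4}$. Taking logarithms in the equation for $R$ gives $1+\log(1/\varepsilon)\le CR^2$, which completes the proof. □

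## D WEIGHTED POPULATION LOSS

*Proof of Corollary 1.* By Equation 3, $\eta_a$ is within a factor $A^a$ of $\int_0^1\!\int\langle y\rangle^a|q|^2\,d\gamma\,dt$. On the domain of integration in Equation 11, $\langle z\rangle\le4\langle x\rangle$. Integrating Equations 11 and 12 against $\langle z\rangle^a\gamma(dz)$ therefore gives

$$\int|Y_1(z)-z|^2\langle z\rangle^{a-d-4}\,\gamma(dz)\le C\eta_a.$$

For $a\ge d+4$, this yields $W_2^2\le C\eta_a$ at every loss level. For $a<d+4$, split at $|z|=R$ as in Appendix B.3.

For the lower bound with $a\le d+4$, the support bound in Proposition 2 gives $\eta_a(v_R)\le CR^{a-2d-2}e^{-R^2/2}$. For small $\varepsilon$, choose a large $R$ at which the right side equals $\varepsilon$. Then $W_2^2\ge c\varepsilon R^{d+4-a}$ and $1+\log(1/\varepsilon)\le CR^2$.

For $a>d+4$, we use a spatially constant residual, as the original proof does. Fix a continuous $g\ge0$ supported in $[0,\tau]$ with integral one. The field $v=u+bg(t)e_1$ lies in $\mathcal V_K$ for small $b>0$ and has $\eta_a\le Cb^2$. By Equations 4 and 7, every path $Y$ advances at least $b/2$ in its first coordinate. Comparing means gives $W_2(\nu,\gamma)\ge b/2$. Take $b=\sqrt{\varepsilon/C}$ and apply Equation 5. □
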